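\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\RU}{\mathcal P_{RU}}
\newcommand{\CM}{\mathcal P_{CM}}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Estimating Semi-parametric Panel Multinomial Choice\\ Models at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the coefficients of a semi-parametric multinomial choice model with fixed effects can be estimated from $n$ agents, $T$ periods and $K+1$ options. For fixed $T$, the minimax rate is $n^{-1/(K+2)}$ whatever the number of covariates, and $n^{-\alpha/(2\alpha+K)}$ under smoothness of order $\alpha$. When $T$ may grow, the rate is $(nT^2)^{-1/(K+2)}$ for $T\le n^{1/K}$, then $1/T$ for $n^{1/K}\le T\le n$, and $(nT)^{-1/2}$ for $T\ge n$. This holds up to logarithmic factors in and next to the middle range, and up to constants elsewhere. If only \emph{cyclic monotonicity} is assumed and $K\ge2$, the rate is $(nT^2)^{-1/(K+2)}$ for every $T$. Thus cycles of length two are rate-optimal in short panels, while in longer panels random utility carries information that cycles of all lengths miss.
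\end{abstract}

\section{Introduction}
Suppose that each of $n$ agents picks one of the options $k=0,\dots,K$ in each of $T\ge2$ periods. Option $0$ yields utility zero, and option $k\ge1$ yields
\begin{equation}\label{model}
\beta'X_{it}^k+A_i^k+\epsilon_{it}^k .
\end{equation}
Here $X_{it}^k\in R^d$ is observed, $d\ge2$, and $\|\beta\|=1$. Write $X_{it}$ for the $d\times K$ matrix with columns $X^k_{it}$, and let $X_i=(X_{i1},\dots,X_{iT})$. The vector $Y_{it}\in\{0,1\}^K$ indicates the best option, with $Y_{it}=0$ for option $0$. Given $X_i$ and the agent's time-invariant unobservables, which include the fixed effect $A_i$, the vector $A_i+\epsilon_{it}$ has the same absolutely continuous distribution $F_i$ in every period. The distribution $F_i$ is unknown and may depend on $X_i$ in any way.

Shi, Shum and Song (2018, hereafter SSS) showed that cyclic monotonicity of the choice probabilities point identifies $\beta$, even with bounded covariates.\footnote{References to parts of SSS follow the 2016 version, arXiv:1604.06145. The model above is theirs with the time-invariant controls of their Appendix C.1. It is also the stationarity model of Manski (1987) and Pakes and Porter (2024).} They built a consistent estimator from cycles of length two and left its convergence rate open. Behind that problem lie two broader questions. How fast can $\beta$ be estimated at all? And how much is lost by using only short cycles, or only cyclic monotonicity?

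In this paper we answer both, for all $n$ and $T$. Up to powers of $\log T$ on the term $1/T$, the minimax rate is
\begin{equation}\label{rate}
(nT)^{-1/2}+\min\left\{(nT^2)^{-1/(K+2)},\ 1/T\right\}.
\end{equation}
If random utility is weakened to cyclic monotonicity, the minimax rate is exactly $(nT)^{-1/2}+(nT^2)^{-1/(K+2)}$, and cycles of length two attain it.

The two rates agree until $T$ reaches about $n^{1/K}$. Up to that length, neither longer cycles nor any other implication of the model improves the rate. Beyond it, with three or more options, cyclic monotonicity loses a polynomial factor, while the exponent under random utility stops depending on the number of options. The gain comes from a different way of removing the fixed effects: a weighted sum of all of an agent's choices in which every possible $F_i$ nearly cancels.

To our knowledge, these are the first matching upper and lower bounds for this model with $K\ge2$. The closest rate result is that of Khan, Ouyang and Tamer (2021). Their estimator matches the covariates of all options but one across periods, and its rate deteriorates with the number of options. We show that some deterioration is unavoidable in short panels, find its exact size, and show that the number of covariates plays no part in it. On identification, Pakes and Porter (2024) give the sharp inequalities for $T=2$, and Mbakop (2023) computes them in further cases. Chernozhukov, Fern\'andez-Val and Newey (2019) and Gao and Li (2020) treat nonseparable utilities.

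For binary choice and fixed $T$, our rates reduce to the familiar ones for maximum score and its smoothed version (Manski 1987; Kim and Pollard 1990; Horowitz 1992, 1993). Chen, Gao and Wen (2025) obtain the one-dimensional rate $n^{-\alpha/(2\alpha+1)}$ in multi-index models whose identifying information lies on a hypersurface. Theorem \ref{thm:smooth} shows that this rate cannot hold uniformly in model (\ref{model}) when $K\ge2$. Our exponent is the one that Chen and Gao (2026) find for integrals over a submanifold of codimension $K$. The difficulty here is to prove that nothing of lower codimension is informative, for any number of periods.

It is well known that cyclic monotonicity is weaker than random utility (McFadden 1981; Hofbauer and Sandholm 2002; Feng, Li and Wang 2017). It also holds in perturbed utility models (Allen and Rehbeck 2019). Our results measure the statistical cost of the difference in panels.

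Section 2 describes the two restrictions, and Section 3 states the optimal rates. Section 4 constructs estimators that attain them. Section 5 extends the results to market share data, and Section 6 concludes. All proofs are in the appendices.

\section{Cyclic Monotonicity and Random Utility}
Fix $B\ge2$ and let $V=[-B,B]^K$. A \emph{choice map} is a function $p$ from $V$ to $\{y\in R^K:y\ge0,\ \one'y\le1\}$. It gives the probabilities of options $1,\dots,K$ at the utility indices $v\in V$. Inequalities between vectors are coordinatewise.

\begin{definition}[Cyclic Monotonicity]
A choice map is cyclic monotone if $\sum_{j=1}^J(v_j-v_{j+1})'p(v_j)\ge0$ for every $J$ and all $v_1,\dots,v_J\in V$, where $v_{J+1}=v_1$.
\end{definition}

\begin{definition}[Random Utility]
A choice map is a random utility map if, for some absolutely continuous random vector $\zeta\in R^K$, each $p^k(v)$ is the probability that $k$ maximizes $v^k+\zeta^k$ over $k=0,\dots,K$. Here $v^0=\zeta^0=0$.
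\end{definition}

Gradients of convex functions are cyclic monotone, and so are random utility maps (SSS, Proposition 1 and Lemma 2.1). Our estimators use just one further property of random utility:
\begin{equation}\label{orthant}
1-\one'p(v)=E\left[1\{v\le-\zeta\}\right].
\end{equation}
That is, the probability of option $0$ is an average of indicators of orthants. Weights that nearly cancel on every orthant therefore nearly cancel this probability, whatever the distribution of $\zeta$.

\section{Optimal Rates in Panel Models with Fixed Effects}
Let $p_i$ be the choice map of agent $i$. In model (\ref{model}) it is the random utility map generated by $F_i$. We leave its dependence on $X_i$ unrestricted.

\subsection{Assumptions}
Let $\X_a$ be the set of $d\times K$ matrices whose columns have norm at most $a$. Fix $\rho\in(0,1]$ and $\kappa\ge1$.

\begin{assumption}\label{as:x}
For every $t$, $X_{it}\in\X_B$, and the conditional distribution of $X_{it}$ given $X_{i1},\dots,X_{i,t-1}$ is at least $\rho$ times the uniform distribution on $\X_2$.
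\end{assumption}

\begin{assumption}\label{as:p}
Almost surely, for all $u,v\in V$,
$$(u-v)'(p_i(u)-p_i(v))\ge\kappa^{-1}\|u-v\|^2\quad\text{and}\quad\|p_i(u)-p_i(v)\|\le\kappa\|u-v\|.$$
\end{assumption}

\begin{assumption}\label{as:y}
Agents are i.i.d., and for all $\lambda_1,\dots,\lambda_T\in R^K$,
$$E\left[\exp\Big(\sum_t\lambda_t'\big(Y_{it}-p_i(X_{it}'\beta)\big)\Big)\,\Big|\,X_i,p_i\right]\le\exp\Big(\kappa\sum_t\|\lambda_t\|^2\Big).$$
\end{assumption}

\noindent\textbf{Remark.} Assumption \ref{as:x} describes bounded regressors with some continuous variation, as in Example 1 of SSS. It allows serial dependence, and the radius $2$ is a choice of units. Assumption \ref{as:p} says that choices respond to the indices neither too weakly nor too sharply. Assumption \ref{as:y} implies $E[Y_{it}|X_i,p_i]=p_i(X_{it}'\beta)$. Given this equality, it holds by Hoeffding's lemma if choices are conditionally independent over time. By H\"older's inequality it holds under \emph{arbitrary} serial dependence if $\kappa\ge T/4$, so it restricts dependence only when $T$ grows. \hfill$\blacksquare$

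\medskip
Let $\CM$ be the set of data generating processes that satisfy Assumptions \ref{as:x}--\ref{as:y} with cyclic monotone $p_i$. Let $\RU\subseteq\CM$ be the subset with random utility maps $p_i$. The minimax risk of a set $\mathcal P$ is
$$\mathcal R(\mathcal P)=\inf_{\widehat\beta}\sup_{P\in\mathcal P}E_P\|\widehat\beta-\beta\|,$$
where the infimum is over all estimators.

Let $p^L$ be the multinomial logit map. On $V$, the eigenvalues of its Jacobian lie in $[\gamma,1]$ for some $\gamma=\gamma(K,B)>0$. We assume throughout that $\kappa\ge2/\gamma$, so that logit satisfies Assumption \ref{as:p} with room to spare. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(d,K,B,\rho,\kappa)$ and may change from line to line.

\subsection{The Minimax Rates}
Define
$$r_0=(nT)^{-1/2},\qquad r_1=(nT^2)^{-1/(K+2)}.$$

\begin{theorem}[{\bfseries Random Utility}]\label{thm:ru}
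For all $n\ge1$ and $T\ge2$,
$$c\left(r_0+\min\left\{r_1,\frac1{T\log T}\right\}\right)\le\mathcal R(\RU)\le C\left(r_0+\min\left\{r_1,\frac{(\log T)^{2K}}{T}\right\}\right).$$
The lower bound holds even if the covariates are i.i.d.\ with a known distribution and the shocks are conditionally i.i.d.\ over time with a bounded, everywhere positive density.
\end{theorem}

The bounds agree up to constants when $n\ge T^K(\log T)^{K+2}$, where the rate is $r_1$. They also agree when $n\le T/(\log T)^{4K}$, where the rate is $r_0$. In between they differ by at most a factor of order $(\log T)^{2K+1}$. In particular, the rate is $n^{-1/(K+2)}$ for every fixed $T$.

\begin{theorem}[{\bfseries Cyclic Monotonicity}]\label{thm:cm}
For all $n\ge1$ and $T\ge2$:

\textup{(a)} $c(r_0+r_1)\le\mathcal R(\CM)\le C(r_0+r_1)$.

\textup{(b)} Let $P_0$ be a multinomial logit model with no fixed effects, serially independent shocks, and covariates i.i.d.\ uniform on $\X_2$. Any confidence set with coverage at least $0.9$ throughout $\CM$ has diameter at least $c(r_0+r_1)$ with $P_0$-probability at least $1/2$.
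\end{theorem}

Part (b) applies to any confidence set whose uniform validity rests only on Assumptions \ref{as:x}--\ref{as:y} and on cycle inequalities, of whatever length. The loss from using these inequalities is thus incurred even when the data are logit.

To see where $r_1$ comes from, move $\beta$ by a distance $h$. We show that a change in $p_i$ can undo the effect, except in rare configurations of periods. The leading one is a pair of periods in which all $K$ indices agree to within order $h$. There are about $nT^2h^K$ such pairs, and each contributes information of order $h^2$. Detection therefore requires $nT^2h^{K+2}$ to be at least of order one.

Under cyclic monotonicity, the compensating change is a small local modification of a convex function. Under random utility it must also preserve a nonnegative density. Lemma \ref{lem:interp} shows that this is possible as long as $h$ is below a multiple of $1/(T\log T)$.

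\subsection{Smooth Choice Probabilities}
Theorem \ref{thm:ru} assumes no smoothness in the dependence of $F_i$ on $X_i$. Estimators with a nonparametric first stage usually do assume some. Fix $T$ and an integer $\alpha\ge1$. Let $\mathcal P_\alpha$ be the subset of $\RU$ in which, on the interior of $\X_2^T$, the density of $X_i$ and the functions $x\mapsto E[Y_{it}|X_i=x]$ have continuous partial derivatives of orders $0,\dots,\alpha$ bounded by $\Lambda$.

\begin{theorem}[{\bfseries Smooth Short Panels}]\label{thm:smooth}
If $\Lambda$ is large enough, then for all $n$,
$$c\,n^{-\alpha/(2\alpha+K)}\le\mathcal R(\mathcal P_\alpha)\le C\,n^{-\alpha/(2\alpha+K)},$$
where the constants may also depend on $T$, $\alpha$ and $\Lambda$.
\end{theorem}

So one derivative gives no improvement, and no finite number of derivatives gives the rate $n^{-1/2}$.

\subsection{Illustration}
Table \ref{tab} lists the rates when $T=n^\tau$ and $K\ge2$. With seven options, for example, both restrictions give $n^{-1/8}$ for fixed $T$. At $T=\sqrt n$, cyclic monotonicity gives $n^{-1/4}$ and random utility gives $n^{-1/2}$ up to logarithms. For $K=1$ the two classes coincide, and Theorem \ref{thm:cm} gives the exact rate for all $n$ and $T$.

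\begin{table}[h]
\centering
\caption{Optimal rates when $T=n^\tau$ and $K\ge2$, ignoring logarithms}\label{tab}
\medskip
\begin{tabular}{lccc}
\hline
&$0\le\tau\le1/K$&$1/K\le\tau\le1$&$\tau\ge1$\\ \hline
Cyclic monotonicity&$n^{-(1+2\tau)/(K+2)}$&$n^{-(1+2\tau)/(K+2)}$&$n^{-(1+2\tau)/(K+2)}$\\
Random utility&$n^{-(1+2\tau)/(K+2)}$&$n^{-\tau}$&$n^{-(1+\tau)/2}$\\ \hline
\end{tabular}
\end{table}

The middle rate $1/T$ is the usual order of the incidental parameter bias, although the incidental parameter here is an entire $K$-variate distribution. In smooth parametric models that bias can be corrected (Hahn and Newey 2004). In the middle range of the present model, no correction can improve on $1/T$ by more than a logarithm.

\section{Estimation and Convergence Rates}
The estimator compares candidate values of $\beta$ two at a time. It needs no first-stage estimate of the choice probabilities.

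\subsection{Comparing Two Candidates}
For distinct unit vectors $b$ and $\tilde b$, write
$$b=\mu\nu+h\theta,\qquad\tilde b=\mu\nu-h\theta,$$
where $h=\|b-\tilde b\|/2$, $\mu=\sqrt{1-h^2}$, and $\nu,\theta$ are orthonormal. Put $W_{it}=X_{it}'\nu$ and $Z_{it}=X_{it}'\theta$. The two candidates give the indices $\mu W_{it}\pm hZ_{it}$.

Among periods with $W_{it}\in[-1,1]^K$, call a period \emph{positive} if $Z_{it}\in[1/2,1]^K$ and \emph{negative} if $-Z_{it}\in[1/2,1]^K$. Let $\xi_{it}$ be $1$ in positive periods, $-1$ in negative periods, and $0$ otherwise. We use the statistic
$$S(b,\tilde b)=\sum_{i,t}\lambda_{it}'Y_{it}$$
with one of two sets of weights. Weights not specified below are zero.

\medskip
\noindent\textbf{Matching weights.} Divide $[-1,1]^K$ into $Q=\lceil16\kappa^2\sqrt K/h\rceil^K$ equal cubes. For each agent and cube, form as many disjoint pairs as possible of a positive period $t$ and a negative period $s$ with $W_{it}$ and $W_{is}$ in that cube. For each pair set
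$$\lambda_{it}=-\lambda_{is}=\frac{Z_{it}-Z_{is}}{\|Z_{it}-Z_{is}\|}.$$
Each pair is a cycle of length two on which the candidates predict nearly opposite changes in the indices.

\medskip
\noindent\textbf{Balancing weights.} Let $D=100(2+\log_2T)^{2K}$. For each agent, choose $a_{it}\in[0,|\xi_{it}|]$ to maximize $\sum_ta_{it}$ subject to
\begin{equation}\label{balance}
\Big|\sum_t\xi_{it}a_{it}1\{W_{it}\le u\}\Big|\le D\quad\text{for all }u\in R^K.
\end{equation}
This is a linear program with at most $(T+1)^K$ distinct constraints of this form. If $\sum_ta_{it}\ge16\kappa D/h$, retain the agent and set $\lambda_{it}=\xi_{it}a_{it}\one/\sqrt K$.

\medskip
By (\ref{orthant}), the constraint (\ref{balance}) cancels the agent's choice map at the midpoint of the candidates, up to a power of $\log T$. We show that the signal that remains is of order $Th$. This is an approximate, distribution-free counterpart of functional differencing (Bonhomme 2012).

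\subsection{The Estimator}
Exchanging $b$ and $\tilde b$ reverses the sign of both sets of weights. We therefore compute the weights once for each unordered pair, so that $S(\tilde b,b)=-S(b,\tilde b)$. Say that $b$ \emph{beats} $\tilde b$ if $S(b,\tilde b)>0$, and break ties by a fixed rule.

We combine the comparisons by the method of Le Cam (1973) and Birg\'e (2006). Given $r>0$, let $\mathcal N$ be a maximal $r$-separated subset of the unit sphere, and set
\begin{equation}\label{est}
\widehat\beta=\arg\min_{b\in\mathcal N}\ \max\left\{\|b-\tilde b\|:\tilde b\in\mathcal N\text{ beats }b\right\},
\end{equation}
where an empty maximum is zero.

\begin{theorem}[{\bfseries Convergence Rates}]\label{thm:est}
Suppose that either

\textup{(a)} $P\in\CM$, matching weights are used, and $r=r_0+r_1$; or

\textup{(b)} $P\in\RU$, balancing weights are used, and $r=r_0+(\log T)^{2K}/T$.

\noindent Then $P(\|\widehat\beta-\beta\|>xr)\le Ce^{-c\sqrt x}$ for all $x>0$, $n\ge1$ and $T\ge2$.
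\end{theorem}

Integrating over $x$ gives the upper bounds in Theorems \ref{thm:ru} and \ref{thm:cm}. For the former, use whichever version has the smaller $r$. A ball of radius $Cr$ around $\widehat\beta$ is a uniformly valid confidence set.

\section{Related Model: Aggregate Panel Data}
Now let $i$ index markets, as in Section 5 of SSS. Let $Y_{it}$ be the vector of market shares among $m$ consumers, where $1\le m\le\infty$. Replace $\kappa$ by $\kappa/m$ in Assumption \ref{as:y}. The modified assumption holds when choices are conditionally independent across consumers and periods. For $m=\infty$ it says that $Y_{it}=p_i(X_{it}'\beta)$. Redefine
\begin{equation}\label{ratesm}
r_0=(nTm)^{-1/2},\qquad r_1=\max\left\{(nT^2m)^{-1/(K+2)},\ (nT^2)^{-1/K}\right\}.
\end{equation}
For $m=1$ these are the earlier definitions.

\begin{theorem}[{\bfseries Aggregate Data}]\label{thm:agg}
\textup{(a)} With the definitions \textup{(\ref{ratesm})}, Theorems \textup{\ref{thm:ru}}, \textup{\ref{thm:cm}} and \textup{\ref{thm:est}} hold for every $m$, with constants that do not depend on $m$.

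\textup{(b)} Let $m=\infty$ and $P\in\CM$. With probability at least $1-Ce^{-c\sqrt x}$, every unit vector $b$ that satisfies $b'(X_{it}-X_{is})(Y_{it}-Y_{is})\ge0$ for all $i,s,t$ is within $x(nT^2)^{-1/K}$ of $\beta$.
\end{theorem}

With exact shares, the aggregate criterion function of SSS vanishes at $\beta$, so its minimizer satisfies the inequalities in part (b). Their estimator therefore converges at the rate $(nT^2)^{-1/K}$. This is optimal under cyclic monotonicity for all $n$ and $T$, and under random utility for fixed $T$.

\section{Conclusions}
In short panels, the simplest cyclic monotonicity inequalities deliver the best possible rate, and that rate necessarily worsens with the number of options. Once $T$ exceeds about $n^{1/K}$, the random utility structure gives a faster rate whose exponent is free of $K$.

Several questions remain. We have not found the exact power of $\log T$ in the middle range. The estimator (\ref{est}) takes time polynomial in $nT$ for fixed $d$ and $K$, but it requires the bound $\kappa$, its constants are large, and we do not derive its limit distribution. For the two-step estimator that SSS propose for individual data, our results give only a lower bound on the worst-case error. Finally, the lower bounds use the freedom of $F_i$ to depend on the whole covariate path. Restricting that dependence may allow faster rates.

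\appendix
\section{Appendix: Proofs of the Upper Bounds}
Appendices A and B treat general $m$, with the rates (\ref{ratesm}), and so also prove Theorem \ref{thm:agg}(a). All selections are made by fixed measurable rules.

The first lemma uses the dyadic decomposition familiar from Tusn\'ady's problem in discrepancy theory (see Matou\v sek 1999) and the counting argument of Beck and Fiala (1981). Our signs are given rather than chosen. We handle this by counting linear sign patterns, as in Cover (1965).

\begin{lemma}[Balancing]\label{lem:bal}
Let $W_1,\dots,W_N\in R^K$ have distinct values in each coordinate, where $1\le N\le T$. Let $\xi_1,\dots,\xi_N$ be independent fair signs. With probability at least $1-e^{-N/16}$, there is $a\in[0,1]^N$ such that $\sum_ta_t\ge N/4$ and $|\sum_t\xi_ta_t1\{W_t\le u\}|\le D$ for all $u$.
\end{lemma}

\begin{proof}
Replace each coordinate by its rank, and let $J=\lceil\log_2N\rceil+1$. A dyadic box is a product of $K$ dyadic subintervals of $\{1,\dots,2^{J-1}\}$. Each point lies in $J^K$ dyadic boxes, and each lower orthant is a disjoint union of at most $J^K$ of them.

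Call a box heavy if it contains more than $100J^K$ points. There are at most $N/100$ heavy boxes. Let $\mathcal H\subseteq R^N$ be the span of their indicator vectors. If $a\in[0,1]^N$ and $(\xi_ta_t)_t$ is orthogonal to $\mathcal H$, then heavy boxes contribute nothing to an orthant sum. Every orthant sum is then at most $100J^{2K}\le D$ in absolute value.

By linear programming duality,
$$\max\Big\{\sum_ta_t:a\in[0,1]^N,\ (\xi_ta_t)_t\perp\mathcal H\Big\}=\min_{y\in\mathcal H}\sum_t\max\{1-\xi_ty_t,0\}\ge\min_{y\in\mathcal H}\#\{t:\xi_t\ne\operatorname{sgn}y_t\},$$
where $\operatorname{sgn}0=-1$. The sets $\{t:y_t>0\}$, $y\in\mathcal H$, have VC dimension at most $\dim\mathcal H\le N/100$. By Sauer's lemma there are at most $(100e)^{N/100}\le e^{N/16}$ of them. By Hoeffding's inequality, a fixed sign pattern differs from $\xi$ in fewer than $N/4$ places with probability at most $e^{-N/8}$. A union bound finishes the proof.
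\end{proof}

\begin{lemma}[Comparison]\label{lem:test}
Let $\eta=1/(16\kappa^2B\sqrt K)$ and suppose that $\|\beta-b\|\le\eta h$. Consider either

\textup{(a)} $P\in\CM$, matching weights, and $N=nT\min\{1,Th^K\}$; or

\textup{(b)} $P\in\RU$, balancing weights, $h\ge C_0D/T$ for a large enough constant $C_0$, and $N=nT$.

\noindent Let $M=\sum_{i,t}\|\lambda_{it}\|$. Then $P(M<cN)\le e^{-cN}$ and $P(S(b,\tilde b)\le0)\le e^{-cN}+e^{-cmh^2N}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the mean.} We show that
\begin{equation}\label{mean}
\sum_{i,t}\lambda_{it}'p_i(X_{it}'\beta)\ge\frac{hM}{8\kappa}.
\end{equation}
Note that $\|X_{it}'(\beta-b)\|\le h/(16\kappa^2)$.

In case (a), take a matched pair. Put $z=h(Z_{it}-Z_{is})$, $v=(X_{it}-X_{is})'\beta$ and $\Delta p=p_i(X_{it}'\beta)-p_i(X_{is}'\beta)$. We have $\|z\|\ge h$. The cubes have diameter at most $h/(8\kappa^2)$, so $\|v-z\|\le\|z\|/(4\kappa^2)$. Assumption \ref{as:p} gives
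\begin{equation}\label{pair}
z'\Delta p\ge\kappa^{-1}\|v\|^2-\kappa\|v-z\|\,\|v\|\ge\frac{3\|z\|^2}{8\kappa}.
\end{equation}
The pair thus adds at least $3h/(8\kappa)$ to the left side of (\ref{mean}), and it adds $2$ to $M$.

In case (b), let $g_i=\one'p_i/\sqrt K$. This function is $\kappa$-Lipschitz, and it is nondecreasing in each coordinate by (\ref{orthant}). By Assumption \ref{as:p}, adding $(h/2)\one$ to its argument raises it by at least $h/(2\kappa)$. Since $X_{it}'b=\mu W_{it}+hZ_{it}$, in every period with $\xi_{it}\ne0$ we get
$$\xi_{it}\left[g_i(X_{it}'\beta)-g_i(\mu W_{it})\right]\ge\frac h{2\kappa}-\frac h{16\kappa}\ge\frac h{4\kappa}.$$
By (\ref{orthant}) and (\ref{balance}), $|\sum_t\xi_{it}a_{it}g_i(\mu W_{it})|\le2D$. A retained agent therefore adds at least
$$\frac h{4\kappa}\sum_ta_{it}-2D\ge\frac h{8\kappa}\sum_ta_{it}$$
to the left side of (\ref{mean}), and adds $\sum_ta_{it}$ to $M$.

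\emph{Step 2: the total weight.} By Assumption \ref{as:x}, there is a constant $\pi>0$ such that the law of $(W_{it},\xi_{it})$ given past covariates is at least $\pi$ times the law of a uniform point of $[-1,1]^K$ with an independent fair sign. Using auxiliary randomization, mark each period with probability equal to the Radon--Nikodym derivative of the smaller measure with respect to the larger. Then periods are marked independently with probability $\pi$, and marked periods carry independent uniform points and fair signs. The marks are used only in the proof.

In case (a), let $L=\min\{\lfloor T/2\rfloor,Q\}$. Each agent has at least $T/(4L)$ disjoint runs of $2L$ periods. For each agent, run and cube, consider the event that the cube receives a marked positive period from the first half of the run and a marked negative period from the second half. Its probability is
$$\left[1-\Big(1-\frac\pi{2Q}\Big)^L\right]^2\ge\Big(\frac{\pi L}{4Q}\Big)^2.$$
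The number of matched pairs is at least the number of these events that occur, whose mean is at least $\pi^2nTL/(64Q)\ge cN$. The events are increasing functions of disjoint sets of occupancy indicators in a balls-and-bins experiment. Their indicators are therefore negatively associated, and Chernoff's bound applies to their sum (Dubhashi and Ranjan 1998). Hence $P(M<cN)\le e^{-cN}$.

In case (b), an agent has at least $\pi T/2$ marked periods except with probability $e^{-\pi T/8}$. Apply Lemma \ref{lem:bal} to these periods, with zero weights elsewhere. Except with probability $2e^{-\pi T/32}$, the agent's linear program has value at least $\pi T/8$. The agent is then retained, provided $C_0\ge128\kappa/\pi$. The probability that this fails for at least half of the agents is at most $2^n(2e^{-\pi T/32})^{n/2}$. Since $h\le1$ forces $T\ge C_0D$, this is at most $e^{-cnT}$ when $C_0$ is large. Otherwise $M\ge\pi nT/16$.

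\emph{Step 3: the noise.} Condition on all $(X_i,p_i)$. The weights are then fixed, and $\sum_{i,t}\|\lambda_{it}\|^2\le M$. When $M>0$, Assumption \ref{as:y}, inequality (\ref{mean}) and Chernoff's bound show that $S(b,\tilde b)\le0$ has conditional probability at most $\exp\{-mh^2M/(256\kappa^3)\}$. Combine this with Step 2.
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:est}}]
Choose $b\in\mathcal N$ with $\|b-\beta\|\le r$. If $\widehat\beta\ne b$, one of the two beats the other. Since $\widehat\beta$ minimizes the criterion in (\ref{est}), in either event
\begin{equation}\label{tour}
\|\widehat\beta-b\|\le\max\left\{\|b-\tilde b\|:\tilde b\in\mathcal N\text{ beats }b\right\}.
\end{equation}

Take $\tilde b\in\mathcal N$ and write $h=\|b-\tilde b\|/2=yr$. Lemma \ref{lem:test} applies once $y$ exceeds a large constant. In both cases $y\le1/r\le C(nT)^2$, so $nT\ge c\sqrt y$. Also $mnTh^2\ge y^2$. In case (a) we have in addition $nT^2h^K\ge y^K$ and $mnT^2h^{K+2}\ge y^{K+2}$. Thus $\min\{N,mh^2N\}\ge c\sqrt y$, and $\tilde b$ beats $b$ with probability at most $2e^{-c\sqrt y}$.

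At most $(2x+1)^d$ points of $\mathcal N$ lie within $xr$ of any given point. For large $x$, the right side of (\ref{tour}) therefore exceeds $xr$ with probability at most
\begin{equation}\label{shell}
\sum_{j\ge0}(2^{j+2}x+1)^d\,2\exp\left(-c\sqrt{2^jx}\right)\le Ce^{-c\sqrt x}.
\end{equation}
The triangle inequality gives the result for large $x$, and enlarging $C$ gives it for all $x$.
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:agg}(b)}]
Let $r=(nT^2)^{-1/K}$ and let $x$ be large. For every $\tilde b\in\mathcal N$ with $\|\tilde b-\beta\|>(x-1)r$, form the matching weights for the candidates $(\beta,\tilde b)$. By the bound on $M$ in Lemma \ref{lem:test} and the summation in (\ref{shell}), each of these comparisons has a matched pair, except with total probability $Ce^{-c\sqrt x}$.

On this event, take a unit vector $b$ with $\|b-\beta\|>xr$, a point $\tilde b\in\mathcal N$ within $r$ of it, and a matched pair for $(\beta,\tilde b)$. Since $r\le\eta h$, the argument of Step 1 gives $\|(X_{it}-X_{is})'b+z\|\le\|z\|/(4\kappa^2)$. Also $\|\Delta p\|\le5\kappa\|z\|/4$. By (\ref{pair}),
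$$b'(X_{it}-X_{is})\Delta p\le\Big(-\frac38+\frac5{16}\Big)\frac{\|z\|^2}\kappa<0.$$
As $\Delta p=Y_{it}-Y_{is}$, the vector $b$ violates one of the inequalities.
\end{proof}

\section{Appendix: Proofs of the Lower Bounds}
\subsection{Reduction to Two Points}
Let the $X_{it}$ be i.i.d.\ uniform on $\X_2$. Given $(X_i,p_i)$, let all choices be independent across periods and consumers. Assumptions \ref{as:x} and \ref{as:y} then hold. We drop the index $i$ from the covariates.

Let $p^\circ$ be a $1$-Lipschitz choice map whose $K+1$ probabilities are bounded away from zero. Take unit vectors $b_0,b_1$, and in this appendix write $h=\|b_0-b_1\|$. Put
\begin{equation}\label{target}
v_t=X_t'b_1,\qquad\delta_t=p^\circ(X_t'b_0)-p^\circ(v_t).
\end{equation}
The $v_t$ are i.i.d.\ with a bounded density on $V$, and $\|\delta_t\|\le B\sqrt Kh$.

Under $P_0$, let $\beta=b_0$ and $p_i=p^\circ$. Under $P_1$, let $\beta=b_1$, and let $p_i$ be a function of the covariates such that $p_i(v_t)=p^\circ(v_t)+\delta_t$ outside a covariate-dependent set $\B$ of exceptional periods. For $t\in\B$, require only that $p_i(v_t)$ lie on the segment from $p^\circ(v_t)$ to $p^\circ(v_t)+\delta_t$.

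\begin{lemma}[Two Points]\label{lem:two}
The total variation distance between the laws of the sample under $P_0$ and $P_1$ is at most
$$\min\left\{nE|\B|,\ C\sqrt{mh^2nE|\B|}\right\}.$$
If it is at most $1/4$, every estimator has risk at least $3h/8$ under $P_0$ or $P_1$. In that case, every confidence set with coverage $0.9$ under both has diameter at least $h$ with $P_0$-probability at least $1/2$.
\end{lemma}

\begin{proof}
Given the covariates, the two laws differ only in exceptional periods, which gives the first bound. Each exceptional period contributes at most $Cmh^2$ to the Kullback--Leibler divergence, so Pinsker's inequality gives the second.

If the distance is at most $1/4$, the two risks sum to at least $3h/4$ by the triangle inequality. The confidence set contains both $b_0$ and $b_1$ with $P_0$-probability at least $0.9+(0.9-0.25)-1>1/2$.
\end{proof}

Taking $p_i=p^\circ$, all periods exceptional, and $h=cr_0$ gives the term $r_0$ in every lower bound. It remains to obtain the other term. By the definition of $r_1$, if $h\le cr_1$ then $nT^2h^K\le c^K$ or $mnT^2h^{K+2}\le c^{K+2}$. So for small $c$ it is enough to construct $P_1$ in the relevant class with
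\begin{equation}\label{goal}
E|\B|\le CT^2h^K.
\end{equation}
Fix a smooth function $\chi_0:R^K\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two.

\begin{proof}[Proof of the lower bounds in Theorem \textup{\ref{thm:cm}}]
Take $p^\circ=p^L$ and $w=C_1h$ for a large constant $C_1$. Let $\B$ contain the periods $t$ with $\|v_t-v_s\|\le w$ for some $s\ne t$. Then (\ref{goal}) holds. Define
$$H(v)=\sum_{t\notin\B}\delta_t'(v-v_t)\,\chi_0\big(4(v-v_t)/w\big),\qquad p_i=p^L+\nabla H.$$
The summands have disjoint supports, and $\nabla H(v_t)=\delta_t1\{t\notin\B\}$. Moreover $\|\nabla H\|\le Ch$ and $\|\nabla^2H\|\le Ch/w$.

Choose $C_1$ so that the last bound is at most $\gamma/2$. Then take $h=cr_1$ with $c$ small enough for $p_i$ to be a choice map. It is the gradient of a function whose Hessian has eigenvalues in $[\gamma/2,2]$ on $V$. Hence $P_1\in\CM$, and Lemma \ref{lem:two} gives both parts of the theorem.
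\end{proof}

\subsection{Interpolation by Random Utility Maps}
The preceding construction need not give a random utility map when $K\ge2$. The implied density involves derivatives of $H$ of order $K+1$, which are of size $h^{1-K}$. Instead, we change the margin between one pair of options at a time.

Let $\iota_1,\dots,\iota_K$ be the standard basis of $R^K$ and let $\iota_0=0$. Call the elements of $\mathcal L=\{\iota_k-\iota_j:0\le j<k\le K\}$ \emph{directions}. For each $\ell\in\mathcal L$, take a function $\psi_\ell$ on $[-4B,4B]$ that vanishes at the endpoints and has Lipschitz constant at most $1/(16B)$. Then
$$\Phi_\ell(u)=\frac12+\frac u{8B}+\psi_\ell(u)$$
is a distribution function on that interval with a bounded density.

Generate a shock $\zeta$ as follows. With probability $1/2$, draw logit shocks. Otherwise draw $\ell=\iota_k-\iota_j$ uniformly from $\mathcal L$. Set $U^j=0$, draw $-U^k$ from $\Phi_\ell$, and draw every other $U^l$ independently and uniformly from $[-4B,-3B]$. Set $\zeta^l=U^l-U^0$ for all $l$.

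The vector $\zeta$ has a bounded, everywhere positive density. In the component indexed by $\ell$, only $j$ or $k$ is chosen at any $v\in V$, and $k$ is chosen with probability $\Phi_\ell(\ell'v)$. The resulting random utility map is therefore
\begin{equation}\label{family}
p(v)=p^\circ(v)+\frac1{2|\mathcal L|}\sum_{\ell\in\mathcal L}\ell\,\psi_\ell(\ell'v),
\end{equation}
where $p^\circ$ now denotes the map with all $\psi_\ell=0$. The map $p^\circ$ is $p^L/2$ plus an affine function, and its probabilities are bounded away from zero. Every map (\ref{family}) is $p^L/2$ plus a monotone $\frac12$-Lipschitz function. So it is $1$-Lipschitz and satisfies Assumption \ref{as:p}.

Changing $\psi_\ell$ at $\ell'v_t$ affects every period $s$ for which $\ell'v_s$ is nearby. Those periods must be corrected in other directions, which affects further periods. The next lemma controls this chain of corrections.

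\begin{lemma}[Interpolation]\label{lem:interp}
There is a constant $c_1>0$ with the following property. For $0<w\le c_1/(T\log T)$, there is a set $\B\subseteq\{1,\dots,T\}$, determined by $w$ and $\mathbf v=(v_1',\dots,v_T')'$, such that:

\textup{(a)} For any vectors $\delta_t$ with $\max_t\|\delta_t\|\le c_1w$, some map \textup{(\ref{family})} satisfies $p(v_t)=p^\circ(v_t)+\delta_t1\{t\notin\B\}$ for all $t$.

\textup{(b)} For the random points in \textup{(\ref{target})}, $E|\B|\le CT^2w^K$.

\textup{(c)} There are finitely many $K\times KT$ matrices $\Pi_j$ of rank $K$, depending only on $K$ and $T$, such that $\B\ne\emptyset$ implies $\|\Pi_j\mathbf v\|\le w$ for some $j$.
\end{lemma}

\begin{proof}
\emph{Step 1: blocks.} Say that periods $s$ and $t$ are $u$-tied if $|\ell'(v_s-v_t)|\le u$ for some direction $\ell$. Start from singleton blocks. Merge two blocks $I,I'$ whenever a period of $I$ is $(|I|+|I'|)w$-tied to a period of $I'$, and continue until no merger is possible. Every block of size $q$ formed in this process is connected by $qw$-ties. Distinct final blocks satisfy
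\begin{equation}\label{sep}
|\ell'(v_s-v_t)|>(|I|+|I'|)w\quad\text{for all }s\in I,\ t\in I',\ \ell\in\mathcal L.
\end{equation}

List a block of size $q$ as $t_1,\dots,t_q$ in breadth-first order along its $qw$-ties. Each $t_j$ with $j\ge2$ is $qw$-tied to a parent $t_{\sigma(j)}$ with $\sigma(j)<j$. The map $\sigma$ is nondecreasing, so there are at most $4^q$ possible parent maps.

For each direction $\ell$, divide a final block into \emph{$\ell$-classes}: the connected components of the relation $|\ell'(v_s-v_t)|\le qw$. Within a class, values of $\ell'v_t$ differ by at most $q^2w$. Across classes they differ by more than $qw$.

Call $\ell$ \emph{pinned} at step $j$ if the $\ell$-class of $t_j$ contains an earlier period in the list. Let $d_j$ be the dimension of the span of the pinned directions. Then $d_j\ge1$ for $j\ge2$. Call the block \emph{bad} if
$$q\ge2\quad\text{and}\quad\sum_{j=2}^q(d_j-1)\ge K-1,$$
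and \emph{good} otherwise. Let $\B$ be the union of the bad final blocks.

\emph{Step 2: proof of (a).} Let $\bar\delta=\max_t\|\delta_t\|$. On a good block of size $q$, we construct numbers $f_{\ell t}$ that are constant in $t$ on each $\ell$-class and satisfy
\begin{equation}\label{flow}
\sum_{\ell\in\mathcal L}\ell f_{\ell t}=2|\mathcal L|\delta_t,\qquad|f_{\ell t}|\le Cq\bar\delta.
\end{equation}
We go through the list in order. At step $j$, the values in pinned directions are already determined and the others are free. At step $1$ all values are free, and we solve the equation with values of order $\bar\delta$. This settles singletons, which are the only good blocks when $K=1$.

Now let $K\ge2$ and $j\ge2$. Goodness gives $d_j\le K-1$. Regard directions as edges of the complete graph on $\{0,\dots,K\}$. A set of directions spans $R^K$ exactly when its edges connect all vertices. The complement of a disconnected graph is connected, so the free directions span $R^K$. There are two cases.
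\begin{itemize}
\item If $d_j=1$, exactly one direction $\ell$ is pinned, since distinct directions are not parallel. Let its value be $f$. Cancel the term $\ell f$ by placing values $\pm f$ on the other two edges of a triangle containing $\ell$. Then add a representation of $2|\mathcal L|\delta_{t_j}$ in the free directions. The largest absolute value assigned so far grows by at most $C\bar\delta$.
\item If $d_j\ge2$, solve for the free values directly. If the largest absolute value was $\bar f$, it becomes at most $C(\bar f+\bar\delta)$.
\end{itemize}
The second case occurs at most $K-2$ times in a good block. This proves (\ref{flow}). On bad blocks set $f_{\ell t}=0$.

Define $\psi_\ell$ by linear interpolation of the values $\psi_\ell(\ell'v_t)=f_{\ell t}$ and $\psi_\ell(\pm4B)=0$. Periods with different values of $f_{\ell t}$ lie in different $\ell$-classes of one block, or in different blocks. By (\ref{sep}), (\ref{flow}) and the separation of classes, $\psi_\ell$ is well defined, and its slopes between data points are at most $C\bar\delta/w\le Cc_1$ in absolute value. Since $|\ell'v_t|\le2B$, the two outer slopes are at most $CT\bar\delta\le Cc_1^2$. For small $c_1$, all slopes are at most $1/(16B)$. Equations (\ref{family}) and (\ref{flow}) give (a).

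\emph{Step 3: proof of (c).} In a bad block, choose integers $0\le k_j\le d_j-1$ with $\sum_{j\ge2}k_j=K-1$. For each $j\ge2$, the following then holds.
\begin{itemize}
\item[(i)] If $k_j=0$, period $t_j$ is $qw$-tied to $t_{\sigma(j)}$.
\item[(ii)] If $k_j\ge1$, there are $k_j+1$ linearly independent directions $\ell$, each with $|\ell'(v_{t_j}-v_{t_l})|\le q^2w$ for some $l<j$.
\end{itemize}
These conditions involve $(q-1)+(K-1)\ge K$ linear forms in $\mathbf v$, each at most $T^2w$ in absolute value. The forms are linearly independent because the system is block triangular in the order $t_2,\dots,t_q$. Keep $K$ of them and divide by $\sqrt KT^2$. Only finitely many matrices can arise, which proves (c).

\emph{Step 4: proof of (b).} Fix an ordered list of $q$ distinct periods, a parent map $\sigma$, and integers $k_j$ as above. Condition on $v_{t_1},\dots,v_{t_{j-1}}$. Since $v_{t_j}$ has a bounded density on $V$, there is a constant $C_2$ such that (i) has probability at most $C_2qw$, and (ii) has probability at most
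$$(C_2q^3w)^{k_j+1}\le(C_2qw)(C_2q^5w)^{k_j}.$$
There are at most $T^q$ lists, $4^q$ parent maps and $q^{K-1}$ choices of $(k_j)$. So the expected number of periods in bad blocks of size $q$ is at most
\begin{equation}\label{count}
q\,T^q4^qq^{K-1}(C_2qw)^{q-1}(C_2q^5w)^{K-1}\le CT^2w^Kq^{6K}(4C_2qwT)^{q-2}.
\end{equation}
Let $q_*=\lceil2K\log_2T\rceil$. For small $c_1$, we have $4C_2qwT\le1/2$ whenever $q\le2q_*$. The sum of (\ref{count}) over $2\le q\le q_*$ is then at most $CT^2w^K$.

If some final block is larger than $q_*$, the first block to exceed that size during merging has size in $(q_*,2q_*]$. Counting its lists and parent maps bounds the probability of this event by
$$\sum_{q_*<q\le2q_*}4T(4C_2qwT)^{q-1}\le CT^{K+1}w^K\sum_{q>q_*}q^K2^{-q}\le CT^{K+1}w^K2^{-q_*/2}\le CTw^K.$$
Since $|\B|\le T$, the event adds at most $CT^2w^K$ to $E|\B|$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \textup{\ref{thm:ru}}]
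Let $h=c\min\{r_1,1/(T\log T)\}$ and $w=B\sqrt Kh/c_1$. For small $c$, Lemma \ref{lem:interp} applies to the vectors $\delta_t$ in (\ref{target}). Under $P_1$, let $p_i$ be the map from part (a) of that lemma. Both $P_0$ and $P_1$ belong to $\RU$ and have the additional properties stated in the theorem. Part (b) gives (\ref{goal}), and Lemma \ref{lem:two} completes the proof.
\end{proof}

\section{Appendix: Smooth Short Panels}
Here $m=1$, and constants may depend on $T$ and $\alpha$. In the upper bound they may also depend on $\Lambda$.

\begin{proof}[Proof of Theorem \textup{\ref{thm:smooth}}]
\emph{Lower bound.} Let $w=cn^{-1/(2\alpha+K)}$ and $h=c_1w^\alpha/(B\sqrt K)$, with $c$ small. Using the matrices of Lemma \ref{lem:interp}(c), define
$$\chi=1-\prod_j\big(1-\chi_0(\Pi_j\mathbf v/w)\big).$$
Then $\chi=1$ whenever $\B\ne\emptyset$, and $P(\chi>0)\le Cw^K$. Apply Lemma \ref{lem:interp}(a) to the vectors $(1-\chi)\delta_t$, with $\delta_t$ as in (\ref{target}). The resulting $P_1\in\RU$ satisfies, in every period,
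$$E[Y_t|X]=p^\circ(X_t'b_0)-\chi\delta_t.$$
As functions of $X$, the derivatives of $\delta_t$ up to order $\alpha$ are $O(h)$, and those of $\chi$ are $O(w^{-\alpha})$. Hence $P_0,P_1\in\mathcal P_\alpha$ for all $n$ if $\Lambda$ is large enough.

In Lemma \ref{lem:two}, treat all periods as exceptional when $\chi>0$, and none otherwise. The total variation distance is at most $C\sqrt{nw^{2\alpha+K}}$, which is at most $1/4$ for small $c$. This gives the lower bound.

\emph{Upper bound.} Return to the notation of Section 4. We use (\ref{est}) with $r=n^{-\alpha/(2\alpha+K)}$ and a smoothed statistic. Let $\phi_0\ge0$ be smooth, supported on $\X_{1/2}$, and equal to one on $\X_{1/4}$. Put
$$\phi(x)=\phi_0(x_1-\theta\one')\,\phi_0(x_2+\theta\one')\prod_{t>2}\phi_0(x_t).$$
Let $\mathcal K$ be a bounded, compactly supported kernel on $R^K$ that integrates to one and has vanishing moments of orders $1,\dots,\alpha-1$. With $\omega=(c_2h)^{1/\alpha}$, define
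$$S(b,\tilde b)=\sum_i\phi(X_i)\,\omega^{-K}\mathcal K\Big(\frac{W_{i1}-W_{i2}}\omega\Big)(Z_{i1}-Z_{i2})'(Y_{i1}-Y_{i2})$$
for one ordering of each pair, and set $S(\tilde b,b)=-S(b,\tilde b)$.

Let $f_X$ be the density of $X_i$. It is bounded below on $\X_2^T$ by Assumption \ref{as:x}. A summand has mean $\int\mathcal K(u)\Psi(\omega u)du$, where $\Psi(u)$ is a fixed positive multiple of the integral of
$$\phi(x)f_X(x)(Z_1-Z_2)'E[Y_{i1}-Y_{i2}|X_i=x]$$
over the affine subspace $\{x:W_1-W_2=u\}$. The derivatives of $\Psi$ up to order $\alpha$ are bounded uniformly in $(\nu,\theta)$. So the mean is $\Psi(0)+O(c_2h)$.

Suppose that $\|\beta-b\|\le\eta h$. On the support of $\phi$ we have $\|Z_1-Z_2\|\ge1$. The argument for (\ref{pair}) therefore gives
$$(Z_1-Z_2)'E[Y_{i1}-Y_{i2}|X_i=x]\ge\frac{3h}{8\kappa}$$
for almost every such $x$ with $\|W_1-W_2\|<h/(8\kappa^2)$. By continuity it also holds where $W_1=W_2$. Thus $\Psi(0)\ge ch$, and for small $c_2$ the mean of a summand is at least $ch$.

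A summand and its variance are both bounded by $C\omega^{-K}$. Bernstein's inequality gives
$$P(S(b,\tilde b)\le0)\le\exp(-cn\omega^Kh^2)\le\exp\left\{-c(h/r)^{2+K/\alpha}\right\}.$$
If instead $\|\beta-\tilde b\|\le\eta h$, the same bounds hold with the sign reversed. Now (\ref{tour}) and (\ref{shell}) give $E\|\widehat\beta-\beta\|\le Cr$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Allen, R., and J. Rehbeck (2019): ``Identification with Additively Separable Heterogeneity,'' \emph{Econometrica}, 87, 1021--1054.

Beck, J., and T. Fiala (1981): ``Integer-Making Theorems,'' \emph{Discrete Applied Mathematics}, 3, 1--8.

Birg\'e, L. (2006): ``Model Selection via Testing: An Alternative to (Penalized) Maximum Likelihood Estimators,'' \emph{Annales de l'Institut Henri Poincar\'e (B)}, 42, 273--325.

Bonhomme, S. (2012): ``Functional Differencing,'' \emph{Econometrica}, 80, 1337--1385.

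Chen, X., and W. Y. Gao (2026): ``Thin Sets Are Not Equally Thin: Minimax Learning of Submanifold Integrals,'' arXiv:2507.12673.

Chen, X., W. Y. Gao, and L. Wen (2025): ``ReLU-Based and DNN-Based Generalized Maximum Score Estimators,'' arXiv:2511.19121.

Chernozhukov, V., I. Fern\'andez-Val, and W. K. Newey (2019): ``Nonseparable Multinomial Choice Models in Cross-Section and Panel Data,'' \emph{Journal of Econometrics}, 211, 104--116.

Cover, T. M. (1965): ``Geometrical and Statistical Properties of Systems of Linear Inequalities with Applications in Pattern Recognition,'' \emph{IEEE Transactions on Electronic Computers}, 14, 326--334.

Dubhashi, D., and D. Ranjan (1998): ``Balls and Bins: A Study in Negative Dependence,'' \emph{Random Structures and Algorithms}, 13, 99--124.

Feng, G., X. Li, and Z. Wang (2017): ``On the Relation Between Several Discrete Choice Models,'' \emph{Operations Research}, 65, 1516--1525.

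Gao, W. Y., and M. Li (2020): ``Robust Semiparametric Estimation in Panel Multinomial Choice Models,'' arXiv:2009.00085.

Hahn, J., and W. K. Newey (2004): ``Jackknife and Analytical Bias Reduction for Nonlinear Panel Models,'' \emph{Econometrica}, 72, 1295--1319.

Hofbauer, J., and W. H. Sandholm (2002): ``On the Global Convergence of Stochastic Fictitious Play,'' \emph{Econometrica}, 70, 2265--2294.

Horowitz, J. L. (1992): ``A Smoothed Maximum Score Estimator for the Binary Response Model,'' \emph{Econometrica}, 60, 505--531.

Horowitz, J. L. (1993): ``Optimal Rates of Convergence of Parameter Estimators in the Binary Response Model with Weak Distributional Assumptions,'' \emph{Econometric Theory}, 9, 1--18.

Khan, S., F. Ouyang, and E. Tamer (2021): ``Inference on Semiparametric Multinomial Response Models,'' \emph{Quantitative Economics}, 12, 743--777.

Kim, J., and D. Pollard (1990): ``Cube Root Asymptotics,'' \emph{Annals of Statistics}, 18, 191--219.

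Le Cam, L. (1973): ``Convergence of Estimates Under Dimensionality Restrictions,'' \emph{Annals of Statistics}, 1, 38--53.

Manski, C. F. (1987): ``Semiparametric Analysis of Random Effects Linear Models from Binary Panel Data,'' \emph{Econometrica}, 55, 357--362.

Matou\v sek, J. (1999): \emph{Geometric Discrepancy}. Springer.

Mbakop, E. (2023): ``Identification in Some Discrete Choice Models: A Computational Approach,'' arXiv:2305.15691.

McFadden, D. (1981): ``Econometric Models of Probabilistic Choice,'' in \emph{Structural Analysis of Discrete Data with Econometric Applications}, ed.\ C. F. Manski and D. McFadden. MIT Press.

Pakes, A., and J. Porter (2024): ``Moment Inequalities for Multinomial Choice with Fixed Effects,'' \emph{Quantitative Economics}, 15, 1--25.

Shi, X., M. Shum, and W. Song (2018): ``Estimating Semi-parametric Panel Multinomial Choice Models Using Cyclic Monotonicity,'' \emph{Econometrica}, 86, 737--761.
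\par}
\end{document}
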